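# Learning about Stochastic Payoffs from Neighbors: Network Dimension and the Social Attitude to Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a society whose members repeatedly choose between a safe action and an uncertain action. Payoffs take finitely many values and are subject to private shocks and to stationary, mixing common shocks. Agents are myopic, use recency-weighted payoff evaluations, and *never* experiment. An agent who has given up the uncertain action occasionally observes the payoff of one neighbor who still uses it, for example the longest-standing user. Every finite society ends with the *maximin* action. We show that an infinite, initially optimistic society acts on an explicit *certainty equivalent*, provided that observation is infrequent and memory is sufficiently long. This certainty equivalent depends on the network only through its *dimension*, and lies between the maxmin expected payoff and the expected payoff. In the symmetric binary case with serially independent states, a society of dimension $d$ is risk neutral if and only if the correlation between two agents' payoffs is at most $d/(d+1)$.

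JEL Classification Numbers: D81, D83, D85.

## 1. Introduction

We consider many decision makers who face the same choice between a safe and an uncertain action in every period. None of them knows the distribution of the uncertain payoff. Each evaluates it by an average that gives a fixed weight to the latest observation, and chooses whichever action looks better.

Matsushima (1998) showed that an isolated learner of this kind settles on the maximin action, under a mild condition on her initial evaluations. Sarin and Vahid (1999) independently obtained a similar result. A run of bad luck eventually makes the learner quit, and after that nothing corrects her evaluation. At the end of his Section 5, Matsushima pointed out that the argument breaks down if she sees other people do well with the action she has abandoned. He left open what happens then.

One might expect such observation to restore the expected payoff criterion. However, a recession hits everybody at once. After a long recession only a few lucky agents still use the action, and their experience must spread before a still longer recession arrives. The outcome therefore depends on how many people can be reached in a given time, that is, on the *dimension* $d$ of the network.

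This paper identifies the criterion that replaces maximin. When the common state $\omega$ is serially independent, the society values the uncertain payoff $X$ at

$$U_d=\inf_{\lambda>0}\ -\frac d\lambda\,\log E\Big[\big(E[e^{\lambda X}\mid\omega]\big)^{-1/d}\Big].$$

There is a corresponding formula for history-dependent states. If the safe payoff is below $U_d$, memory is long enough, and the agents start optimistic, then everyone uses the uncertain action nearly all the time. If the safe payoff is above $U_d$ and neighbors are observed infrequently enough, then everyone eventually abandons the uncertain action *forever*, however long memory is. The statement covers lattices, regular trees, networks of non-integer dimension, and all infinite vertex-transitive networks of finite degree.

Three classical criteria appear as special or limiting cases. If all risk is common, $U_d$ is the minimal payoff, and Matsushima's conclusion extends to an infinite society. If all risk is private, $U_d$ is the expected payoff. If the common states are very persistent and $d$ is finite, $U_d$ is close to the maxmin expected payoff of Gilboa and Schmeidler (1989), with one prior for each common state.

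The bias of adaptive learners against uncertain actions is known as the hot stove effect (Denrell and March (2001)). Denrell and Le Mens (2007) studied how the choices of others make a learner sample an abandoned alternative again. Toyokawa and Gaissmaier (2022) showed by computational models and experiments that conformity can weaken the bias. These works do not give a long-run criterion on a network. Bala and Goyal (1998) studied learning from neighbors by myopic agents who never forget, without common shocks. Ellison and Fudenberg (1995) allowed both kinds of shock, in a randomly mixing continuum of agents without memory. Robson (1996) derived different attitudes to common and private risk from natural selection. Here the difference comes from learning, and its size is set by the network.

The closest mathematical works concern percolation with randomly bad layers. Kesten, Sidoravicius and Vares (2022) proved survival in one spatial dimension when bad layers are rare. Hoffman (2005) and Hilário, Sá, Sanchis and Teixeira (2023) developed related multiscale arguments. We borrow from this line of work the idea of adding up the difficulties of nearby bad layers and subtracting a credit at each scale. The critical exponent $1/d$ was predicted for the contact process by Vojta and Hoyos (2015), through a non-rigorous renormalization argument. Our Proposition 7 proves survival up to this exponent on general networks.

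The paper proceeds as follows. Section 2 presents an example. Section 3 gives the model and the basic theorem. Section 4 characterizes $U_d$. Sections 5 and 6 prove the abandonment and survival parts of the theorem. Section 7 discusses its scope and limits.

## 2. An Example

Each entrepreneur chooses between a safe action, which pays 0, and a project, which pays either 101 or $-99$. In every period the economy is in a boom or a recession with equal probabilities, independently of the past. Projects succeed independently, with probability 0.9 in a boom and 0.1 in a recession. The project has the higher expected payoff, whereas the safe action is maximin. The correlation between two entrepreneurs' payoffs is 0.64.

Everyone starts with the same positive evaluation of the project. An entrepreneur who has quit, but has a neighbor who has not, sees the payoff of the longest-standing such neighbor with probability $1/100$ in each period. Our results give three different outcomes.

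i) If the society is *finite*, everyone eventually quits forever.

ii) If the entrepreneurs live on an infinite *line*, each of them still quits forever, whatever positive weight they give to the latest observation.

iii) If they live on an infinite *square grid*, and this weight is small enough, each of them runs the project at least 99 percent of the time.

The intuition is as follows. A spell of recessions bad enough to occur only once in $T$ periods leaves some small fraction $f$ of the entrepreneurs in business. Before the next such spell, each survivor can influence about $T^d$ others. The society recovers if $fT^d$ is large for every kind of spell. In this example that is true for $d=2$ and false for $d=1$. Claims i) and iii) follow from Theorem 1 and Proposition 3, and claim ii) is checked after Proposition 4.

## 3. Assumptions and the Basic Theorem

The *agents* are the vertices of a connected graph, in which everyone has at most $\Delta$ neighbors. Let $B(i,R)$ be the set of agents within distance $R$ of $i$. In each period $t\ge1$, the safe action pays a known amount $s$, and the uncertain action pays agent $i$ the amount $X_{i,t}$. The *common state* $\omega_t$ belongs to a finite set $\Omega$ and is not observed. For convenience, all exogenous variables are defined for every integer $t$. We write $\boldsymbol\omega$ for the whole sequence of states.

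**Assumption 1:** The sequence $\boldsymbol\omega$ is stationary, and every state has positive probability. There is $C\ge1$ such that

$$C^{-1}P(A)P(A')\le P(A\cap A')\le C\,P(A)P(A')$$

whenever $A$ is determined by $(\omega_t)_{t\le0}$ and $A'$ by $(\omega_t)_{t\ge1}$.

Assumption 1 allows the state to depend on history. It holds for independent states, for stationary Markov chains with positive transition probabilities, and for functions of such chains.

**Assumption 2:** Given $\boldsymbol\omega$, the payoffs $X_{i,t}$ and the *observation indicators* $\beta_{i,t}\in\{0,1\}$ are all independent. The payoff $X_{i,t}$ has a distribution $F_{\omega_t}$ with finite support, and $\beta_{i,t}=1$ with probability $\varepsilon\in(0,1]$.

We will use two consequences repeatedly. First, by conditioning on $\boldsymbol\omega$, the inequalities in Assumption 1 extend to events involving payoffs and observation indicators. Hence conditioning on the past changes the expectation of a nonnegative function of the future by a factor of at most $C$, and vice versa.

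Second, the exogenous process is ergodic under the shift by any number of periods. Indeed, an invariant event $A$ can be approximated by events in the past, and its complement by events in the future. The lower inequality then gives $P(A)P(A^c)=0$.

Let $\mu_\omega$ and $\bar x_\omega$ be the mean and the maximal payoff under $F_\omega$, and let $\mu=E[X_{i,t}]$. Let $\underline x$ and $\bar x$ be the minimal and maximal payoffs over all states, and let $D=\bar x-\underline x$. We assume $\underline x<s<\bar x$, so that the safe action is maximin.

Agent $i$ holds an *evaluation* $v_{i,t}$ of the uncertain action, starting from a given $v_{i,1}\in[\underline x,\bar x]$. She chooses this action, and is called a *user*, if and only if $v_{i,t}>s$. Whenever some of her neighbors are users, one of them is her *informant*. For a *gain* $\alpha\in(0,1]$,

$$v_{i,t+1}=\begin{cases}(1-\alpha)v_{i,t}+\alpha X_{i,t}&\text{if $i$ is a user,}\\ (1-\alpha)v_{i,t}+\alpha X_{k,t}&\text{if $i$ is a non-user with informant $k$ and }\beta_{i,t}=1,\\ v_{i,t}&\text{otherwise.}\end{cases}$$

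A small gain means a long memory. The second line is the channel that Assumption 8 of Matsushima (1998) excludes.

**Assumption 3:** The informants in period $t$ are determined by the choices made up to and including period $t$. During any interval in which one of her neighbors is a user without interruption, an agent's informant changes at most $\Delta$ times.

Assumption 3 holds, for example, if each agent follows the neighbor whose current spell as a user is the longest, with ties broken by a fixed order.

We next define dimension. For $d\in[1,\infty)$, consider the following conditions.

**(L$_d$)** There is $c>0$ such that, for all integers $1\le r\le R$, every ball of radius $R$ contains at least $c(R/r)^d$ agents whose mutual distances exceed $r$.

**(G$_d$)** There is $c'$ such that $|B(i,R)|\le c'R^d$ for all $i$ and all $R\ge1$.

The network *has dimension $d$* if both conditions hold. It *has dimension $\infty$* if (L$_d$) holds for every finite $d$.

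A maximal subset of $B(i,R)$ with mutual distances exceeding $r$ has at least $|B(i,R)|/\max_j|B(j,r)|$ members. Hence the network has dimension $d$ whenever $|B(i,R)|/R^d$ is bounded away from zero and infinity, as on $\mathbb Z^d$. Likewise, a regular tree of degree at least three has dimension $\infty$.

Finally, for $\lambda\ge0$ and $d\in(0,\infty)$, let

$$M_\omega(\lambda)=\sum_xF_\omega(x)e^{\lambda x},\qquad Z_n=E\Big[\prod_{t=1}^nM_{\omega_t}(\lambda)^{-1/d}\Big],\qquad \psi_d(\lambda)=-d\lim_{n\to\infty}\frac{\log Z_n}n .$$

By Assumption 1, $\log(CZ_n)$ is subadditive and $\log(Z_n/C)$ is superadditive. Hence the limit exists, and

$$C^{-1}e^{-n\psi_d(\lambda)/d}\le Z_n\le Ce^{-n\psi_d(\lambda)/d}.\tag{1}$$

The *social certainty equivalent* is defined by

$$U_d=\inf_{\lambda>0}\frac{\psi_d(\lambda)}\lambda,\qquad U_\infty=\min\Big[\mu,\ \min_\omega\bar x_\omega\Big].$$

With independent states, this is the formula in Section 1.

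**Theorem 1:** *Suppose that Assumptions 1 through 3 hold.*

*(i) If the network is finite, then almost surely every agent is a user only finitely many times.*

*Suppose instead that the network has dimension $d\in[1,\infty]$.*

*(ii) If $s>U_d+D\sqrt{\varepsilon\Delta/2}$, then for every gain and all initial evaluations, almost surely every agent is a user only finitely many times.*

*(iii) If $s<U_d$, then for every $\varepsilon\in(0,1]$, $\gamma>0$ and $\xi>0$, the following holds for all sufficiently small gains. If all initial evaluations are at least $s+\gamma$, then each agent $i$ is a user in each period with probability at least $1-\xi$, and almost surely*

$$\liminf_{T\to\infty}\frac1T\,\big|\{t\le T:\ i\text{ is a user in period }t\}\big|\ge1-\xi .$$

Theorem 1 says that the safe payoff at which the society changes its long-run choice tends to $U_d$ when first $\alpha$ and then $\varepsilon$ tend to zero. No agent computes $U_d$. Each merely compares an average with $s$.

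The proof of (ii) uses only (G$_d$), and it uses no growth condition when $d=\infty$. The proof of (iii) uses only (L$_d$). Both the dynamics and $U_d$ respect increasing affine transformations of payoffs. In Sections 5 and 6 we therefore normalize $s=0$ and $|X_{i,t}|\le1$, so that $|v_{i,t}|\le1$.

## 4. Characterization

This section relates $U_d$ to the familiar criteria. We use the bounds

$$\lambda\mu_\omega\le\log M_\omega(\lambda)\le\lambda\mu_\omega+\lambda^2D^2/8,\tag{2}$$

which are Jensen's inequality and the lemma of Hoeffding (1963).

**Proposition 2:** *Suppose that Assumptions 1 and 2 hold. Then $\psi_d(\lambda)$ and $U_d$ are nondecreasing and continuous in $d\in(0,\infty)$, and*

$$\lim_{d\to0}U_d=\min_\omega\mu_\omega,\qquad\lim_{d\to\infty}U_d=U_\infty .$$

*If the states form a Markov chain that stays in state $\omega$ with probability $\pi$, then*

$$U_d\le\mu_\omega+D\sqrt{d\log(1/\pi)/2}.\tag{3}$$

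**Proof:** For a bounded random variable $Y$, the number $-d\log E[e^{-Y/d}]$ is the minimum over probability measures $Q$ of $E_Q[Y]+d\,\mathrm{KL}(Q\|P)$, where KL denotes relative entropy. It is therefore concave and nondecreasing in $d$. Limits and infima preserve these properties, and (2) gives $U_d\ge\min_\omega\mu_\omega$. This proves monotonicity and continuity.

Jensen's inequality gives $\psi_d(\lambda)\le E[\log M_{\omega_1}(\lambda)]$, and so $U_d\le\mu$. If a run of $n$ periods in state $\omega$ has probability at least a constant times $\pi^n$, then

$$\psi_d(\lambda)\le\log M_\omega(\lambda)+d\log(1/\pi).$$

This applies to the Markov case, and it always applies with $\pi=P(\omega_1=\omega)/C$. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives $U_d\le\bar x_\omega$. Thus $U_d\le U_\infty$. Using (2) and minimizing over $\lambda$ gives (3), and hence the limit as $d\to0$.

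For the other limit it suffices, by translation, to show that $U_\infty>0$ implies $U_d\ge0$ for large $d$. Since every $\bar x_\omega$ is positive, there is $\lambda_0$ such that $M_\omega(\lambda)\ge1$ for all $\omega$ and all $\lambda\ge\lambda_0$. For these $\lambda$, we have $\psi_d(\lambda)\ge0$.

Let $Y=\sum_{t=1}^m\mu_{\omega_t}$. By the ergodic theorem, we can fix $m$ such that

$$E[Y\mid\text{past}]\ge m\mu-C\,E|Y-m\mu|\ge m\mu/2 .$$

Since $Y$ is bounded, there is $z_0>0$ with $E[e^{-zY}\mid\text{past}]\le1$ for all $z\in[0,z_0]$. If $d\ge\lambda_0/z_0$ and $\lambda\le\lambda_0$, then (2) gives $Z_{nm}\le1$ for all $n$. Hence $\psi_d(\lambda)\ge0$ for these $\lambda$ as well.

**Q.E.D.**

If all risk is common, then $\mu_\omega=\bar x_\omega$ for every $\omega$, and so $U_d=\underline x$. If all risk is private, then $\mu_\omega=\mu$ for every $\omega$, and so $U_d=\mu$. Inequality (3) shows that a finite-dimensional society approximately uses the maxmin expected payoff when the worst state is very persistent. By contrast, $U_\infty$ does not depend on persistence.

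**Proposition 3:** *Suppose that Assumptions 1 and 2 hold and that the states are serially independent. Let $d<\infty$, and let $\rho$ be the correlation between two agents' payoffs in the same period. If $\rho>d/(d+1)$, then $U_d<\mu$.*

*Suppose in addition that there are two equally likely states and two payoffs, and that exchanging the states exchanges the probabilities of the payoffs. Then $U_d=\mu$ if and only if $\rho\le d/(d+1)$.*

**Proof:** Let $\sigma^2$ be the variance of $X_{i,t}$. The variance of $\mu_{\omega_t}$ is $\rho\sigma^2$, and the expected conditional variance is $(1-\rho)\sigma^2$. Expansion at $\lambda=0$ gives

$$\psi_d(\lambda)/\lambda=\mu+\tfrac12\lambda\sigma^2\big(1-\rho-\rho/d\big)+O(\lambda^2),$$

which proves the first statement.

In the binary case, normalize the payoffs to $\pm1$. Let $\theta=1/d$ and $\tau=\tanh\lambda$. Then $M_\omega(\lambda)=(1-\tau^2)^{-1/2}(1\pm\sqrt\rho\,\tau)$. Hence $\psi_d(\lambda)\ge0$ is equivalent to

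$$\tfrac12\big[(1+\sqrt\rho\,\tau)^{-\theta}+(1-\sqrt\rho\,\tau)^{-\theta}\big]\le(1-\tau^2)^{-\theta/2}.$$

Both sides are power series in $\tau^2$ with nonnegative coefficients. The ratio of the coefficient of $\tau^{2n}$ on the left to that on the right is

$$\rho^n\prod_{j=1}^n\frac{\theta+2j-1}{2j-1}\le\big(\rho(1+\theta)\big)^n .$$

This is at most 1 when $\rho\le d/(d+1)$.

**Q.E.D.**

The inequality just proved is a case of the two-point reverse hypercontractive inequality of Borell (1982).

## 5. Abandonment

This section proves parts (i) and (ii) of Theorem 1.

**Proposition 4:** *Suppose that Assumptions 1 through 3 hold, and that for some $d\in(0,\infty)$ and $\lambda>0$,*

$$\psi_d(\lambda)+\log(1+\varepsilon\Delta)<\lambda s.\tag{4}$$

*Then there are $d^+>d$, $a>0$ and $c_1$ such that the following holds for all large $T$ and every finite set $S$ of agents. With probability at least $1-c_1|S|T^{-d^+}-\exp(-T^a)$, there is a period $t\le T$ in which no member of $S$ is a user. If (G$_d$) holds, then almost surely every agent is a user only finitely many times.*

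**Proof:** Let $Y_{i,t}=\exp(\lambda v_{i,t}/\alpha)$ if $i$ is a user, and $Y_{i,t}=0$ otherwise. Note that $Y_{i,t}\ge1$ for a user.

A user satisfies $v_{i,t+1}\le v_{i,t}+\alpha X_{i,t}$. A non-user who observes $k$ satisfies $v_{i,t+1}\le\alpha X_{k,t}$. Hence

$$Y_{i,t+1}\le Y_{i,t}e^{\lambda X_{i,t}}+\beta_{i,t}\sum_{k\text{ neighbor of }i}Y_{k,t}e^{\lambda X_{k,t}} .$$

Let $y_t=\sup_iE[Y_{i,t}\mid\boldsymbol\omega]$ and $g(\omega)=-\log[(1+\varepsilon\Delta)M_\omega(\lambda)]$. Then $y_{t+1}\le e^{-g(\omega_t)}y_t$, and always $y_t\le e^{\lambda/\alpha}$. Therefore, for all $1\le u\le t$,

$$P(i\text{ is a user in period }t+1\mid\boldsymbol\omega)\le e^{\lambda/\alpha}\exp\big(-g(\omega_u)-\cdots-g(\omega_t)\big).\tag{5}$$

By continuity, (4) holds with some $d^+>d$ in place of $d$. Let $G_n=g(\omega_1)+\cdots+g(\omega_n)$. By (1), $E[e^{G_n/d^+}]$ grows exponentially in $n$, whereas $G_n$ takes at most $(n+1)^{|\Omega|}$ values. Hence there are $n$ and $z$ with

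$$P(G_n=z)\ge2Ce^{-z/d^+}.$$

Necessarily $z>0$.

Let $j=\lceil d^+(\log T)/z\rceil$, and call a window of $jn$ periods a *slump* if the sum of $g$ over it is $jz$. Given the earlier states, a window is a slump with probability at least

$$(2e^{-z/d^+})^j\ge e^{-z/d^+}T^{-1+2a},\qquad\text{where }2a=d^+(\log2)/z .$$

There are $\lfloor(T-1)/(jn)\rfloor$ disjoint windows before period $T$. For large $T$, the probability that none of them is a slump is at most $\exp(-T^a)$. By (5), in the period just after the first slump, each agent is a user with conditional probability at most $e^{\lambda/\alpha}T^{-d^+}$. This proves the first statement.

Now take $S=B(i,2T)$. Use of the action spreads by at most one link per period. Hence, if $S$ has no user in some period $t\le T$, then $i$ is not a user in any of the periods $T,\dots,2T$. Under (G$_d$), the probabilities of failure are summable over $T=2,4,8,\dots$. The Borel–Cantelli lemma completes the proof.

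**Q.E.D.**

In the example of Section 2, take $d=1$ and $\lambda=(\log2)/100$ in the original units. Then

$$E[M_{\omega_1}(\lambda)^{-1}]=2^{-0.01}\cdot\tfrac12\Big(\frac1{1.85}+\frac1{0.65}\Big)>1.03>1+2\varepsilon .$$

Hence (4) holds on the line, which proves claim ii).

**Proof of Theorem 1 (i) and (ii):** In a finite network, there are almost surely arbitrarily long runs in which all agents draw $\underline x$. During such a run no non-user becomes a user, and every user quits within a bounded time. Once there is no user, no evaluation changes again. This proves (i).

For (ii), let $h=\sqrt{8\varepsilon\Delta}/D$, so that

$$D^2h/8+\varepsilon\Delta/h=D\sqrt{\varepsilon\Delta/2}.$$

Suppose first that $d<\infty$. The second derivative of $-(d/n)\log Z_n$ in $\lambda$ is a weighted average of the numbers $(\log M_\omega)''\le D^2/4$, minus a nonnegative multiple of a variance. Hence $\psi_d(\lambda)-D^2\lambda^2/8$ is concave. Since it vanishes at zero, $\psi_d(\lambda)/\lambda-D^2\lambda/8$ is nonincreasing. For any $\lambda_0>0$ and $\lambda=\lambda_0+h$, it follows that

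$$\frac{\psi_d(\lambda)+\log(1+\varepsilon\Delta)}\lambda\le\frac{\psi_d(\lambda_0)}{\lambda_0}+D\sqrt{\varepsilon\Delta/2}.$$

For a suitable $\lambda_0$ the right side is less than $s$, and Proposition 4 applies.

Suppose next that $d=\infty$. If $\bar x_\omega<s$ for some $\omega$, then a long run of this state removes all users at once, as in (i). Otherwise $s>\mu+D\sqrt{\varepsilon\Delta/2}$. With $\lambda=h$, (2) then gives $E[g(\omega_1)]>0$. Inequality (5) did not use (4). By the ergodic theorem, its right side with $u=1$ is almost surely summable over $t$, and the Borel–Cantelli lemma applies.

**Q.E.D.**

## 6. Survival

This section proves part (iii) of Theorem 1. Lemma 5 bounds the luck that one user needs to outlast a bad spell. Lemma 6 shows that a lasting user converts her neighbors. Proposition 7 combines the two effects across all time scales.

By Proposition 2, we may assume that $d$ is finite, (L$_d$) holds, and $U_d>0$. Choose $d_0<d$ and $\kappa\in(0,\gamma]$ such that $U_{d_0}>4\kappa$. Then $\mu>4\kappa$, every $\bar x_\omega$ exceeds $4\kappa$, and $\kappa<1/4$. Fix $\theta$ with

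$$1/d<\theta<1/d_0 .$$

**Lemma 5:** *Let $p_m=P(X_{i,1}+\cdots+X_{i,m}\ge2\kappa m\mid\boldsymbol\omega)$. There is $c_2>0$ such that $E[p_m^{-\theta}]\le1+e^{-c_2m}$ for all large $m$.*

**Proof:** The number $p_m$ depends only on the empirical distribution $q$ of $\omega_1,\dots,\omega_m$. Let $P(q)$ be the probability of $q$, and let $\tau=e^{-m\kappa^2/2}$. If $\sum_\omega q(\omega)\mu_\omega\ge3\kappa$, then $p_m\ge1-\tau$ by Hoeffding's inequality. These $q$ together contribute at most $1+O(\tau)$ to the expectation.

Consider any other $q$. By (1) and $U_{d_0}>4\kappa$,

$$P(q)\exp\Big(\frac m{d_0}\sum_\omega q(\omega)\big[4\kappa\lambda-\log M_\omega(\lambda)\big]\Big)\le C\quad\text{for all }\lambda>0.\tag{6}$$

Taking $\lambda=\kappa$ and using (2), we get $P(q)\le C\tau^{1/d_0}$.

Now reweight each $F_\omega$ by $e^{\lambda x}/M_\omega(\lambda)$. Since every $\bar x_\omega$ exceeds $3\kappa$, we can choose $\lambda>0$ so that the sum of the $m$ payoffs has mean $3\kappa m$. Under the new law, the event defining $p_m$ has probability at least $1-\tau$. The relative entropy of the new law with respect to the old one is

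$$J=m\sum_\omega q(\omega)\big[3\kappa\lambda-\log M_\omega(\lambda)\big].$$

Relative entropy does not increase when we record only whether this event occurs. Hence $J\ge(1-\tau)\log(1/p_m)-\log2$.

Fix $\nu\in(\theta d_0,1)$. For large $m$ we have $\theta/(1-\tau)\le\nu/d_0$, and so $p_m^{-\theta}\le(2e^J)^{\nu/d_0}$. By (6), $P(q)e^{J/d_0}\le C$. Therefore

$$P(q)\,p_m^{-\theta}\le2^{1/d_0}C^\nu P(q)^{1-\nu}\le2^{1/d_0}C\,\tau^{(1-\nu)/d_0}.$$

There are at most $(m+1)^{|\Omega|}$ possible $q$, so these terms have an exponentially small sum.

**Q.E.D.**

Let $m=\lceil\alpha^{-1/2}\rceil$, and let $L$ be the smallest multiple of $m$ above $2/(\alpha\varepsilon\kappa)$. Take $\alpha$ so small that $2\alpha m<\kappa$. We divide time into *stretches* of $m$ periods, *stages* of $3L$ periods, and *layers* of $\Delta+1$ stages. Layer 1 starts in period 1.

An agent is *confident* if her evaluation is at least $\kappa$. Agent $j$ *holds* in a layer if the sum of $X_{j,t}$ over each of its stretches is at least $2\kappa m$.

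Fix an integer $r>1/\bar x$. For neighbors $j,k$ and a stage $I$, let $E(j,k,I)$ be the event that the sum of $\beta_{j,t}X_{k,t}$ over the first third of $I$ exceeds $1/\alpha$, and that the second third contains an interval $[u-r,u]$ such that:

a) $\sum_{t=t_0}^{u-r-1}\beta_{j,t}X_{k,t}\ge0$ for every $t_0\in I$ with $t_0<u-r$;

b) $X_{j,t}=X_{k,t}=\bar x$ and $\beta_{j,t}=1$ for $t=u-r,\dots,u-1$;

c) $\sum_{t=u}^{u+n-1}X_{j,t}\ge3\kappa n$ for $n=1,\dots,L$.

Agent $j$ is *receptive* in a layer if she holds and $E(j,k,I)$ occurs for all her neighbors $k$ and all stages $I$ of the layer. The *loop* $\{j,j\}$ is *open* in a layer if $j$ holds. A *link* $\{i,j\}$ between neighbors is *open* if both are receptive. We call loops and links *bonds*. These definitions involve only the exogenous variables.

**Lemma 6:** *(i) An agent who is confident at the start of a layer, and holds in it, is a user throughout the layer.*

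*(ii) If $i$ is confident at the start of a layer and the bond $\{i,j\}$ is open in it, then $j$ is confident at the start of the next layer.*

*(iii) $P(E(j,k,I))\to1$ as $\alpha\to0$.*

**Proof:** An evaluation moves by at most $2\alpha$ per period. Hence an agent who is confident at the start of a stretch is a user throughout the stretch, and her final evaluation is nondecreasing in her initial one. If she starts exactly at $\kappa$ and holds, the change over the stretch is

$$\alpha\sum_t(X_{j,t}-v_{j,t})\ge\alpha m(2\kappa-\kappa-2\alpha m)>0 .$$

Thus holding carries confidence from each stretch to the next. This proves (i), and (ii) for loops.

Let $\{i,j\}$ be an open link. By (i) and Assumption 3, $j$ has the same informant $k$ throughout some stage $I$. While $j$ is a non-user in this stage,

$$v_{j,t+1}\ge v_{j,t}+\alpha\beta_{j,t}X_{k,t}.\tag{7}$$

By (7) and the first condition in $E(j,k,I)$, she is a user in some period of $I$ no later than $u-r$.

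Suppose that she is a non-user in period $u-r$, and let $t_0\in I$ be the first period of her current spell as a non-user. She was a user in period $t_0-1$, so $v_{j,t_0}\ge-\alpha$. Then a) and (7) give $v_{j,u-r}\ge-\alpha$. During the periods in b), a user remains a user and a non-user gains at least $\alpha\bar x$ per period. In either case, she is a user in period $u$.

If her evaluation lies in $(0,2\kappa)$ in periods $u,\dots,u+n-1$, where $n\le L$, then c) gives $v_{j,u+n}\ge v_{j,u}+\alpha\kappa n$. Hence her evaluation stays positive until it reaches $2\kappa$, which takes at most $\lceil2/\alpha\rceil\le L$ periods. She is then confident at the start of the next stretch, and holding carries her to the next layer. This proves (ii).

For (iii), the first condition in $E(j,k,I)$ has probability tending to one by the ergodic theorem, because $\alpha L\varepsilon\mu>8$. Next consider a), b) and c) for $u=0$, with no lower limit on $t_0$ and no upper limit on $n$. These three events do not depend on $\alpha$.

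If the partial sums of a stationary sequence tend to $+\infty$ almost surely, they attain a minimum. By stationarity, they are therefore all nonnegative with positive probability. We apply this to $\beta_{j,t}X_{k,t}$ backward in time and to $X_{j,t}-3\kappa$ forward in time, and find that a) and c) each have positive probability. By Assumption 1, so does b), and so does the intersection of the three. By ergodicity, a shift of this intersection occurs in the second third of $I$ with probability tending to one.

**Q.E.D.**

The next proposition concerns any system of bonds that are open or closed in layers $1,2,\dots$. An *open path* is a sequence $i_0,i_1,\dots$ such that $\{i_{n-1},i_n\}$ is open in layer $n$. A random *environment* labels each layer *good* or *bad* and gives it a *difficulty* $H\ge0$. We assume that, given the environment, there are independent random variables, one for each agent and layer. A bond containing $i$ depends only on the variables of its own layer and of the agents in $B(i,2)$.

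**Proposition 7:** *Suppose that (L$_d$) holds, $\theta>1/d$, and $\xi>0$. There is $\eta>0$ such that each agent starts an infinite open path with probability at least $1-\xi$, whenever the following two conditions hold.*

*(P1) Given the environment, each bond in a good layer is open with probability at least $1-\eta$, and each loop in a bad layer is open with probability at least $e^{-H}$.*

*(P2) For each layer, the conditional expectation of $e^{\theta H}1_{\{\mathrm{bad}\}}$, given the labels and difficulties of the preceding layers, is at most $\eta$.*

**Proof:** Fix $d'$ with $1/\theta<d'<d$. For a large integer $b_0$, let $R_0=1$ and

$$b_k=2^kb_0,\qquad R_{k+1}=b_kR_k,\qquad \ell_k=6b_k,$$

$$N_k=\lceil c(b_k/12)^d\rceil,\qquad Q_k=b_k^{2d+4},\qquad\delta_k=Q_k^{-3}.$$

All numerical inequalities below hold for every $k$ once $b_0$ is large. After fixing $b_0$, we take $\eta\le\delta_0$ so small that $\ell_0e^\theta\eta\le1/2$.

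*Step 1: Blocks.* The layers are the *$0$-blocks*. To form the next *$(k+1)$-block*, we read $k$-blocks until $\ell_k$ consecutive good ones have appeared. These form its *tail*. What precedes them, possibly nothing, is its *head*. Let $\Sigma$ be the sum of $H+1$ over its bad $k$-blocks. The $(k+1)$-block is good if $\Sigma\le d'\log b_k$. Otherwise it is bad, with difficulty

$$H=\Sigma-d'\log b_k+2 .$$

We claim that (P2) holds for $k$-blocks with $w_k=4^{-k}\eta$ in place of $\eta$. Suppose that it holds for $k$. Then $(k+1)$-blocks are almost surely finite.

If a $(k+1)$-block contains $j$ bad $k$-blocks, there are at most $\ell_k^j$ possibilities for their positions. By successive conditioning, each possibility contributes at most $(e^\theta w_k)^j$ to the conditional expectation of $e^{\theta\Sigma}$. A bad $(k+1)$-block has $j\ge1$. Hence the conditional expectation in (P2) is at most

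$$e^{2\theta}b_k^{-\theta d'}\sum_{j\ge1}(\ell_ke^\theta w_k)^j\le12e^{3\theta}b_k^{1-\theta d'}w_k\le w_k/4 .$$

The last inequality uses $\theta d'>1$. This proves the claim.

*Step 2: Covering.* From now on we fix the environment. By (L$_d$), for each agent $x$ and each $k$ we can select $N_k$ agents in $B(x,R_{k+1})$ whose mutual distances exceed $12R_k$. We call them the *$k$-children* of $x$.

A set $A$ of agents *$0$-covers* $x$ if $x\in A$. It *$(k+1)$-covers* $x$ if it $k$-covers all but at most one of the $k$-children of $x$. Covering is preserved when $A$ is enlarged, and the empty set covers nobody.

Consider a $k$-block, a set $A$ that $k$-covers $x$, and $y\in B(x,R_k)$. The *attempt* $(x,y)$ *succeeds* if $y$ is $k$-covered by the endpoints of the open paths that cross the block, start in $A$, and stay in $B(x,4R_k)$. For a given $A$, this event depends only on the variables of this block and of the agents in $B(x,6R_k)$. We prove the following by induction on $k$.

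$(*)$ *In a good $k$-block, every attempt succeeds with probability at least $1-\delta_k$. In a bad $k$-block, every attempt $(x,x)$ succeeds with probability at least $e^{-H}$.*

For $k=0$ this follows from (P1). Assume it for $k$, and consider an attempt $(x,y)$ from a set $A$ in a $(k+1)$-block. We drop the index $k$ from $b,\ell,N,Q,\delta$.

*Step 3: Crossing the head.* At least $N-1$ children $u$ of $x$ are $k$-covered by $A$. Call such a child a *survivor* if it is $k$-covered at the end of the head by the open paths from $A$ that stay in $B(u,4R_k)$.

We apply $(*)$ to the attempt $(u,u)$ in each $k$-block of the head in turn. There are fewer than $\ell$ good blocks for each bad one, and $(1-\delta)^\ell\ge e^{-1}$. Hence $u$ is a survivor with probability at least $e^{-\Sigma}$. These events are independent, because the balls $B(u,6R_k)$ are disjoint.

*Step 4: Spreading in the tail.* Join $x$ to $y$, and each of them to its children, by shortest paths. Mark points along these paths at intervals of at most $R_k$. This gives a set $W\subset B(x,2R_{k+1})$ that contains $x$, $y$ and all their children, with $|W|\le(2N+1)(b+1)$. Any two members of $W$ are joined within $W$ by at most $3b$ steps of length at most $R_k$.

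Let $A_n$ be the set of endpoints, after the head and $n$ blocks of the tail, of the open paths from $A$ that stay in $B(x,4R_{k+1})$. In the $n$-th block of the tail, we make from $A_{n-1}$ every available attempt $(u,u')$ with $u,u'\in W$. If it succeeds, then $A_n$ $k$-covers $u'$.

There are at most $\ell|W|^2\le Q$ potential attempts. Given the outcome in the head, some attempt fails with probability at most $Q\delta$. Call two attempts *separate* if they belong to different blocks or start more than $12R_k$ apart. By successive conditioning and independence, two given separate attempts are both made and both fail with probability at most $\delta^2$. Hence some two separate attempts fail with probability at most $Q^2\delta^2\le\delta_{k+1}/2$.

Suppose that the $(k+1)$-block is bad, and let $z=b^{d'}e^{-\Sigma}<1$. Since $N-1\ge b^{d'}$, there is a survivor with probability at least $1-e^{-z}\ge z/2$. If in addition no attempt fails, all of $W$ is $k$-covered at the end. The probability of success is therefore at least

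$$(z/2)(1-Q\delta)\ge z/4\ge e^{-H}.$$

Suppose that the block is good. Then $e^{-\Sigma}\ge b^{-d'}$. By splitting the covered children into two groups, we see that there are fewer than two survivors with probability at most

$$2\exp\big(-\lfloor(N-1)/2\rfloor\,b^{-d'}\big)\le\delta_{k+1}/2 .$$

Assume that there are two survivors and that no two separate attempts fail. Then all failures belong to one block and start within $12R_k$ of each other.

If this block is in the first half of the tail, one of the two survivors $u$ succeeds in all its attempts $(u,u)$. The second half then spreads the covering to all of $W$. Otherwise all of $W$ is covered after the first half, and at most one child of $y$ is lost afterwards. In both cases $y$ is $(k+1)$-covered at the end. This proves $(*)$.

*Step 5: Conclusion.* By Step 1, with probability at least $1-\sum_k\ell_kw_k=1-2\ell_0\eta$, the first $\ell_k$ of the $k$-blocks are good for every $k$. Fix such an environment. The first $(k+1)$-block then consists of exactly these $k$-blocks.

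Consider the open paths from an agent $x$. Their endpoints $0$-cover $x$ after the first layer with probability at least $1-\delta_0$. Suppose that they $k$-cover $x$ after the first $k$-block. The remaining $\ell_k-1\ge3b_k$ good blocks spread the covering to all $k$-children of $x$, as in Step 4, with conditional probability at least $1-Q_k\delta_k$. The endpoints then $(k+1)$-cover $x$ after the first $(k+1)$-block.

Hence there are arbitrarily long open paths from $x$, except with probability at most

$$2\ell_0\eta+\delta_0+\sum_kQ_k^{-2}<\xi .$$

Since degrees are finite, there is then an infinite open path.

**Q.E.D.**

**Proof of Theorem 1 (iii):** Let $\eta$ be given by Proposition 7 for $\xi/2$, and take $\boldsymbol\omega$ as the environment. For each layer, define

$$H=-\log P(j\text{ holds}\mid\boldsymbol\omega),\qquad f=2\Big(1-e^{-H}+\Delta\sum_IP\big(E(j,k,I)^c\mid\boldsymbol\omega\big)\Big),$$

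where $I$ runs over the stages of the layer. Both are functions of the states in the layer, and neither depends on $j$ or $k$. Every bond is closed with conditional probability at most $f$. Call the layer good if $f\le\eta$. Then (P1) holds.

A layer has $O(m)$ stretches. By Lemma 5 and Assumption 1 applied to $p_m^{-\theta}-1$,

$$1\le E[e^{\theta H}]\le(1+Ce^{-c_2m})^{O(m)}\to1\quad\text{as }\alpha\to0 .$$

In particular, $H\to0$ in probability. Together with Lemma 6 (iii), this gives $E[f]\to0$, and so $P(\text{good})\to1$. Hence

$$E[e^{\theta H}1_{\{\text{bad}\}}]\le E[e^{\theta H}]-P(\text{good})\to0 .$$

For small $\alpha$ this is at most $\eta/C$. By Assumption 1, (P2) then holds when the layers are read *backward* in time.

Let $\Gamma_n$ be the event that $i$ holds in layer $n+1$ and starts an infinite open path through layers $n,n-1,n-2,\dots$. By Proposition 7, $P(\Gamma_n)\ge1-\xi$ for small $\alpha$.

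Suppose that $\Gamma_n$ occurs for some $n\ge0$, and read the path forward from layer 1. Everyone is confident in period 1. By Lemma 6, agent $i$ is therefore confident at the start of layer $n+1$, and is a user throughout that layer. This gives the bound for each period. The bound on the long-run frequency follows from the ergodic theorem applied to the events $\Gamma_n$.

**Q.E.D.**

## 7. Discussions

### 7.1. Comparison of Networks

Every infinite connected network of bounded degree satisfies (L$_1$), because shortest paths of every length start from every agent. Hence, on *all* such networks, the conclusion of Theorem 1 (iii) holds when $s<U_1$, and the conclusion of (ii) holds when $s>U_\infty+D\sqrt{\varepsilon\Delta/2}$. In this sense the line is the most cautious infinite society, and a regular tree of degree at least three is the least cautious.

Moreover, every infinite vertex-transitive network has a dimension. Let $V(R)$ be the size of its balls. We use two known results on connected, locally finite, vertex-transitive graphs. If $V$ is bounded by a polynomial, then $V(R)/R^d$ is bounded away from zero and infinity for some integer $d$ (Gromov (1981), Trofimov (1985)). For every $K$ there is $R_K$ such that, if $V(3R)\le KV(R)$ for a single $R\ge R_K$, then $V$ is bounded by a polynomial (Tessera and Tointon (2021)).

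Thus either the dimension is a finite integer, or $V(3R)/V(R)\to\infty$. In the latter case, for every $d$, the ratio $V(R)/V(r)$ is at least a constant times $(R/r)^d$, and the dimension is $\infty$.

### 7.2. Frequent Observation

The margin in Theorem 1 (ii) can also be made small when $\varepsilon=1$, if decisions are reviewed infrequently. Let $d<\infty$. Suppose that each period consists of $n$ subperiods satisfying Assumptions 1 and 2, and that its payoff is their average.

This replaces $\psi_d(\lambda)$ by $n\psi_d(\lambda/n)$, which leaves $U_d$ unchanged. After rescaling $\lambda$, the term $\log(1+\varepsilon\Delta)$ in (4) is divided by $n$. The margin therefore becomes $D\sqrt{\varepsilon\Delta/(2n)}$.

### 7.3. Large Finite Societies

Proposition 4 also bounds the speed of abandonment. Fix all the other parameters, and suppose that (4) holds for some $d>0$. Taking $S$ to be the whole society, we find that a society of $N$ agents has quit by period $\lceil N^{1/d}\rceil$ with probability tending to one as $N\to\infty$.

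By Proposition 2, such a $d$ exists whenever $s>\min_\omega\mu_\omega$ and $\varepsilon$ is small enough. In that case a larger population delays the maximin outcome only polynomially. Vazquez, Bonachela, López and Muñoz (2011) found similar power laws for the contact process.

### 7.4. Further Remarks

We have not determined the outcome when $s$ lies between $U_d$ and $U_d+D\sqrt{\varepsilon\Delta/2}$, except where (4) applies. In particular, we do not know whether $U_d$ is the exact threshold for a fixed $\varepsilon$ as $\alpha\to0$.

Our agents have one uncertain action, and users rely on their own payoffs alone. They have neither the ex post signals nor the inertia of Matsushima's decision maker. With several uncertain actions, an agent can keep a favorable evaluation of an action she is not using, which shelters it from a slump. The proof of Proposition 4 does not cover this possibility, and the long-run criterion for that case remains open.
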